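\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent\textsc{#1.}\ }{\hfill$\square$\par\medskip}

\newcommand{\Cells}{\mathcal{C}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\drop}{\operatorname{drop}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}
\begin{frontmatter}

\title{Exponential Separations for Total Functions at Equal Depth,\\
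and the Tight Rounds-versus-Queries Trade-off for Classical Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For total Boolean functions, deterministic, randomised and quantum query complexity are polynomially
related. We show that they can be exponentially far apart when the algorithms have the same number of
rounds, and we determine how fast extra rounds close the gap. If a quantum algorithm computes a total
function in $d$ rounds of $q$ queries, and $d\le r\le q$, then a deterministic algorithm computes it in
$r$ rounds of $q^{O(\kappa)}$ queries, where $\kappa=d\log(2+u)/(1+u)$ and $u=d\log(r/d)/\log q$. For
$r\le q^{\gamma}$, with $\gamma>0$ an absolute constant, this exponent is optimal up to a constant
factor, both for quantum against randomised algorithms and for randomised against deterministic ones.
Random inputs behave differently: a decision tree of depth $C$ that approximates the acceptance
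probability of such a quantum algorithm within $\varepsilon$ on average can be replaced, with error
$4\varepsilon$, by $d$ rounds of $9^dqC/\varepsilon^2$ queries.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Randomness and quantum queries save at most a polynomial number of queries on a total Boolean
function. This was proved by Nisan~\cite{Nisan} and by Beals, Buhrman, Cleve, Mosca and
de~Wolf~\cite{BBCMW}. Their deterministic algorithms read one certificate after another, so they take
many rounds even when the algorithm being simulated takes few. This paper determines what the
simulation costs when its rounds are limited as well.

Huseynzade~\cite{Source} found the exact deterministic trade-off between rounds and queries for
pointer chasing, and asked what becomes of such trade-offs under randomised and quantum access. For
pointer chasing with large tables there is little to gain, because an unread pointer cannot be guessed.
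We add to pointer chasing a system of equations that any accepted input must partly satisfy. Whichever
way the input satisfies them, it gives away future pointers, but only to an algorithm that can sample.

\paragraph{The problem} The \emph{depth} of an algorithm is its number of rounds, and its \emph{width}
is its number of queries per round. A total function has a quantum or randomised algorithm of depth $d$
and width $q$. What width does a deterministic algorithm of depth $r\ge d$ need in the worst case?

\paragraph{The result} Throughout, logarithms are binary and
\begin{equation}\label{eq:kappa}
\kappa=\kappa(q,d,r)=d\cdot\frac{\log(2+u)}{1+u},\qquad u=\frac{d\,\log(r/d)}{\log q}.
\end{equation}
There is an absolute constant $\gamma>0$ such that, for all $1\le d\le r\le q^\gamma$, the answer is
$q^{\Theta(\kappa)}$ (Theorem~\ref{thm:main}). Table~\ref{tab:regimes} lists four cases.

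\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
classical depth $r$ & range of $d$ & worst-case classical width\\
\midrule
$d\le r\le d+\log q$ & any & $q^{\Theta(d)}$\\
$\lceil(1+\varepsilon)d\rceil$, $0<\varepsilon\le1$ & $d\ge(\log q/\varepsilon)^2$
  & $q^{\Theta(\log q\,\log d/\varepsilon)}$\\
$d^2$ & $d\ge\log^2q$ & $q^{\Theta(\log q)}$\\
$\lfloor q^\gamma\rfloor$ & $d\le q^{\gamma/2}$ & $q^{\Theta(\log(2+d))}$\\
\bottomrule
\end{tabular}
\caption{Cases of Theorem~\ref{thm:main}, for large $q$ and $r\le q^\gamma$.}
\label{tab:regimes}
\end{table}

The first line, with $d=\lfloor q^\gamma\rfloor$, is an exponential separation for a total function
between algorithms of equal depth. It survives $\log q$ extra rounds. The second line shows that one
per cent more rounds reduce the gap to quasi-polynomial. The last line shows that a polynomial
simulation is impossible for every unbounded $d$, however slowly it grows, even with $q^\gamma$ rounds.

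\paragraph{Contributions}
\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item Total Boolean functions that exponentially separate quantum from randomised algorithms, and
randomised from deterministic algorithms, at equal depth (Corollary~\ref{cor:sep}).
\item The worst-case exponent of classical simulation, up to a constant factor, at all depths
$d\le r\le q^\gamma$ (Theorem~\ref{thm:main}). Both bounds reduce to one question about subsets of an
interval (Section~\ref{sec:problem}).
\item A simulation on uniformly random inputs that uses exactly $d$ rounds and whose overhead is
$9^d$ times a polynomial (Theorem~\ref{thm:avg}). With the recent proof of the Aaronson--Ambainis
conjecture~\cite{Turturean}, quantum algorithms of logarithmic depth can be simulated on most inputs at
the same depth with polynomially many queries.
\end{enumerate}

\paragraph{Scope} All bounds count queries and rounds; computation between rounds is free. The
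separating functions use a hash function whose existence is proved by counting. The constants in the
exponents are not optimised, and we do not know whether the factor $9^d$ is needed. Only the last
sentence of Theorem~\ref{thm:avg} depends on~\cite{Turturean}. The proofs have not been
machine-checked.

\paragraph{Organisation} Sections~\ref{sec:model} and~\ref{sec:problem} set up the model and the
combinatorial problem, and Section~\ref{sec:results} contains the statements. The simulation is in
Section~\ref{sec:upper}, the separations in Section~\ref{sec:lower}, and random inputs in
Section~\ref{sec:avg}. Earlier work and open questions follow.

\section{The model}\label{sec:model}

Write $[n]=\{0,\dots,n-1\}$. As in~\cite{Source}, an input is a map $x:\Cells\to V$ from a finite set of
cells to a finite set of values, which we identify with a cyclic group. A \emph{total function} maps
every input to $0$ or $1$. It is \emph{Boolean} if $|V|=2$.

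\begin{definition}[Depth and width]
A classical algorithm of depth $d$ and width $q$ reads $d$ batches of at most $q$ cells, each batch
depending on the earlier answers. A quantum algorithm of depth $d$ and width $q$ applies
$O_x^{\otimes q}$ a total of $d$ times, where $O_x|v,b\rangle=|v,b+x(v)\rangle$, with unitaries
independent of $x$ in between, and then measures. Let $\D_d(f)$, $\R_d(f)$ and $\Q_d(f)$ be the least
width of a deterministic, randomised and quantum algorithm of depth $d$ for $f$. The last two may err
with probability $1/3$.
\end{definition}

Measurements can be deferred, so $\Q_d(f)\le\R_d(f)\le\D_d(f)$. The total cost studied
in~\cite{Source} lies between $\D_d(f)$ and $d\,\D_d(f)$.

For a set $S$ of cells, let $P_S$ project onto the basis states in which at least one of the $q$
addresses lies in $S$. For a unit vector $\varphi$ put
$w_\varphi(S)=\sum_{v\in S}\|P_{\{v\}}\varphi\|^2$. Then $\|P_S\varphi\|^2\le w_\varphi(S)$ and
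$w_\varphi(\Cells)\le q$. The next two lemmas are standard~\cite{BBBV,Nisan,BBCMW}.

\begin{lemma}[Hybrid argument]\label{lem:hybrid}
Run a quantum algorithm for $k$ rounds, answering round $i$ from an input $y_i$, and let $\varphi_i$ be
the state just before round $i$. If $x$ agrees with $y_i$ outside $S_i$ for each $i$, then the resulting
state is within $2\sum_{i\le k}\|P_{S_i}\varphi_i\|$ of the state after $k$ rounds on $x$.
\end{lemma}

\begin{proof}
Replace $y_k,y_{k-1},\dots,y_1$ by $x$, in this order. Replacing $y_i$ moves the result by
$\|(O_x^{\otimes q}-O_{y_i}^{\otimes q})\varphi_i\|\le2\|P_{S_i}\varphi_i\|$.
\end{proof}

Acceptance probabilities differ by at most the distance between final states. Hence inputs with
different values of $f$ lead to final states at distance at least $1/3$. A \emph{$b$-certificate} is a
partial assignment all of whose extensions have value $b$.

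\begin{lemma}[Certificates]\label{lem:cert}
If $f$ is total and $\Q_d(f)\le q$, every input extends a certificate on at most $C=(36d^2q)^2$ cells.
\end{lemma}

\begin{proof}
Call $S$ \emph{sensitive} for $x$ if some change of $x$ inside $S$ changes $f$. Lemma~\ref{lem:hybrid}
and Cauchy--Schwarz then give $\sum_iw_{\varphi_i}(S)\ge1/(36d)$ for the run on $x$. So no input has more
than $36d^2q$ disjoint sensitive sets. A minimal sensitive set has at most $36d^2q$ cells, since each of
its cells is sensitive for the changed input. The values of $x$ on a maximal family of disjoint minimal
sensitive sets form a certificate.
\end{proof}

\section{The problem: choosing $d$ rounds out of $r$}\label{sec:problem}

Fix $1\le d\le r$.

\begin{definition}[Schedules and ladders]
A \emph{schedule} is a $d$-element subset of $[r]$. A \emph{ladder with $\ell$ rungs} is a sequence
$I=(I_1,\dots,I_\ell)$ of disjoint non-empty intervals of $[r]$, in increasing order. A set
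\emph{climbs} $I$ if it meets every rung.
\end{definition}

The question is how long the ladders in a family of $\poly(q)$ ladders can be, if every schedule must
climb one of them. The answer turns out to be $\Theta(\kappa)$.

\begin{example}
If $r=d$, the only schedule climbs the ladder of $d$ singletons. No schedule climbs a ladder with $d+1$
rungs. This gives the exponent $\Theta(d)$ at equal depth.
\end{example}

For $1\le\ell\le d/2$ put
\[
\lambda=\log(r/d),\qquad\eta=\log(d/\ell),\qquad\Psi=\ell\lambda/\eta .
\]
Lemmas~\ref{lem:avoid} and~\ref{lem:cover} will show that, up to factors polynomial in $r$, about
$2^{\Theta(\Psi)}$ ladders with $\ell$ rungs are needed. The next lemma relates $\Psi$ to $\kappa$.

\begin{lemma}\label{lem:arith}
Let $q\ge2$ and $d\le r\le q$. Then $1/2\le\kappa\le d$, and for $1\le\ell\le d/2$:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=1pt]
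\item if $\ell\ge A\kappa$ with $A\ge1$, then $\Psi\ge(A/2)\log q$;
\item if $\ell\le\gamma\kappa$ with $\gamma\le1/4$, then $\Psi\le2\gamma\log q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $u\le d$ and $1\le\log(2+u)\le\min\{1+u,\,2\sqrt{1+u}\}$, which gives the bounds on $\kappa$.
Put $y=d/\ell$ and $y_0=d/\kappa=(1+u)/\log(2+u)$, so that $\Psi=u\log q/(y\log y)$. In (a),
$2\le y\le y_0/A\le1+u$. Thus $u\ge1$ and $y\log y\le(1+u)/A\le2u/A$. In (b),
$y\ge y_0/\gamma\ge\sqrt{2+u}$, so $y\log y\ge(1+u)/(2\gamma)$.
\end{proof}

\section{Results}\label{sec:results}

\begin{theorem}[Tight trade-off]\label{thm:main}
There are absolute constants $c_1,c_2,\gamma>0$ such that the following holds for all integers $q\ge2$
and $1\le d\le r\le q$, with $\kappa$ as in~\eqref{eq:kappa}.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item Every total function $f$ with $\Q_d(f)\le q$ has $\D_r(f)\le q^{c_2\kappa}$.
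\item If $r\le q^\gamma$, there are total Boolean functions $F$ and $G$ with
\[
\Q_d(F)\le q,\quad\R_r(F)\ge q^{c_1\kappa},\qquad\R_d(G)\le q,\quad\D_r(G)\ge q^{c_1\kappa}.
\]
\end{enumerate}
\end{theorem}

The condition $r\le q$ in (a) can always be met by increasing $q$.

\begin{corollary}[Separations]\label{cor:sep}
Let $q$ be large.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=2pt]
\item For $d=\lfloor q^\gamma\rfloor$ there are total Boolean functions $F,G$ with
$\Q_d(F),\R_d(G)\le q$ and $\R_d(F),\D_d(G)\ge2^{q^{\Omega(1)}}$.
\item Let $d=d(q)\le q^{\gamma/2}$ tend to infinity. There are total Boolean functions with
$\Q_d(F)\le q$ for which every randomised algorithm of width $\poly(q)$ needs more than $q^\gamma$
rounds. The same holds with randomised and deterministic algorithms in these two roles.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) take $r=d$, so that $u=0$ and $\kappa=d$. In (ii) take $r=\lfloor q^\gamma\rfloor$, so that
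$u=\Theta(d)$ and $\kappa=\Theta(\log(2+d))$.
\end{proof}

Carolan, Gilani and Vempati~\cite[Conjecture~7]{CGV} conjectured that, for total functions, a polynomial
increase in both width and depth suffices to simulate a quantum algorithm deterministically.
Corollary~\ref{cor:sep}(ii) with $d=\lceil\log q\rceil$ contradicts this.

\begin{theorem}[Most inputs]\label{thm:avg}
Let a quantum algorithm of depth $d$ and width $q$ accept $x$ with probability $p(x)$, let $x$ be
uniformly random, and let $\varepsilon>0$. Suppose that a decision tree of depth $C$ computes a function
$\tilde p$ with $\E|p-\tilde p|\le\varepsilon$. Then a deterministic algorithm of depth $d$ and width at
most $9^dqC/\varepsilon^2$ computes a function $\hat p$ with $\E|p-\hat p|\le4\varepsilon$. For Boolean
inputs, by~\cite{AA,Turturean}, width $2^{O(d)}\poly(q/\varepsilon)$ therefore always suffices at depth
$d$.
\end{theorem}

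\section{The upper bound}\label{sec:upper}

\begin{proposition}[Simulation]\label{prop:upper}
Let $f$ be total with $\Q_d(f)\le q$, let $C=(36d^2q)^2$ and $K=300qd^3$. Suppose that some random
schedule climbs each ladder with $\ell$ rungs with probability at most $1/(8C)$. Then
$\D_r(f)\le512\,r^2C^3K^{2\ell}$.
\end{proposition}

We turn an adversary against deterministic algorithms into a random process that ends with two
certificates. The probability that a given cell belongs to them is a martingale, and we sample it along a
schedule. If it jumps by a factor $K$ between two scheduled times, the quantum algorithm cannot
anticipate the cell. If it rises to $1$ without a jump, the schedule has climbed a ladder.

\subsection{A random adversary}

\begin{lemma}\label{lem:adv}
Suppose that every input extends a certificate on at most $C$ cells and that $\D_r(f)>2CN^2$. Let $\omega$
be uniform in $[N]^r$, and let $\F_t$ be generated by its first $t$ coordinates. There are partial
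assignments $\emptyset=\rho_0\subseteq\dots\subseteq\rho_r$, with $\rho_t$ being $\F_t$-measurable, and
$b$-certificates $\chi_b(\omega)$ for $b=0,1$, on at most $C$ cells each and consistent with $\rho_r$,
such that $X=\dom\chi_0\cup\dom\chi_1$ satisfies
\[
\Pr[v\in X\setminus\dom\rho_{t+1}\mid\F_t]\le2/N\qquad(v\in\Cells,\ 0\le t<r).
\]
\end{lemma}

\begin{proof}
Call $\rho$ \emph{$k$-hard} if no deterministic algorithm of depth $k$ and width $2CN^2$ computes $f$ on
all extensions of $\rho$. By induction on $k$ we construct a $k$-step process from every $k$-hard $\rho$.
For $k=0$, the function takes both values on extensions of $\rho$, which gives $\chi_0$ and $\chi_1$.

Let $\rho$ be $(k+1)$-hard. For every set $S$ of at most $2CN^2$ cells, some extension of $\rho$ to
$\dom\rho\cup S$ is $k$-hard. Put $S_0=\emptyset$. Given $S_i$, take such an extension together with its
process, and obtain $S_{i+1}$ by adding every cell that lies in $X$ with probability at least $1/N$ in
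this process. At most $2CN$ cells are added, so this can be done for all $i\in[N]$. The new process
chooses $i$ uniformly and continues with the $i$th process. For each cell $v$, at most one $i$ has both
$v\notin S_i$ and $\Pr[v\in X\mid i]\ge1/N$. This gives the bound $2/N$ for the first step.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Put $\theta=K^{-\ell}$ and $N=16rC/\theta$. Suppose that $\D_r(f)>2CN^2$, and take the process of
Lemma~\ref{lem:adv}. Define
\[
p_t(v)=\Pr[v\in X\mid\F_t],\qquad\mu_t(v)=\max_{s\le t}p_s(v).
\]
Call $\omega$ \emph{late} if, for some $t<r$, a cell $v\in X\setminus\dom\rho_{t+1}$ has
$p_t(v)\ge\theta$. For each $t$ at most $2C/\theta$ cells have $p_t(v)\ge\theta$. So $\omega$ is late with
probability at most $r(2C/\theta)(2/N)=1/4$.

\emph{Choosing the schedule.} Let $t_1<\dots<t_d$ be a schedule and put $t_{d+1}=r$. For $1\le i\le d$,
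say that
\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
\item $v$ \emph{jumps at $i$} if $\mu_{t_{i+1}}(v)>K\mu_{t_i}(v)$;
\item $v$ is \emph{due at $i$} if $\mu_{t_i}(v)\ge\theta$, and either $i=1$ or $v$ jumps at $i-1$.
\end{itemize}
A cell $v\in X$ \emph{creeps} if it is never due and does not jump at $d$. For such a cell,
$\mu_{t_1}(v)<\theta$ and $\mu_{t_{d+1}}(v)=1$, and $\mu_{t_{i+1}}(v)\le K\mu_{t_i}(v)$ whenever
$\mu_{t_{i+1}}(v)\ge\theta$. For $1\le k\le\ell$, the last $t_i$ with $\mu_{t_i}(v)<K^{1-k}$ therefore lies
in
\[
\{t\in[r]:K^{-k}\le\mu_t(v)<K^{1-k}\}.
\]
These $\ell$ sets are disjoint intervals that depend only on $\omega$ and $v$, and the schedule meets them
all. Draw the random schedule of the hypothesis independently of $\omega$. Then some cell of $X$ creeps
with probability at most $2C/(8C)=1/4$. Fix a schedule for which this bound holds over $\omega$ alone.

Let $J_i$ be the set of cells that jump at some index $j\ge i$. By the maximal inequality for
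non-negative martingales, a cell jumps at $j$ with probability at most $1/K$ given $\F_{t_j}$. Hence
\begin{equation}\label{eq:jump}
\Pr[v\in J_i\mid\F_{t_i}]\le d/K .
\end{equation}

\emph{The oracles.} Let $G_i$ be the set of cells $v$ such that, for some $j\le i$, $v$ is due at $j$ and
$v\in\dom\rho_{t_j+1}$. Let $y_i$ equal $\rho_r$ on $G_i$ and $0$ elsewhere. Then $y_i$ is
$\F_{t_i+1}$-measurable. Run the quantum algorithm, answering round $i$ from $y_i$. The state
$\varphi_i$ before round $i$ is $\F_{t_i}$-measurable, so by~\eqref{eq:jump}
\begin{equation}\label{eq:W}
W=\sum_{i=1}^dw_{\varphi_i}(J_i)\quad\text{satisfies}\quad\E W\le qd^2/K=1/(300d).
\end{equation}

Let $x_b$ equal $\chi_b$ on $\dom\chi_b$ and $y_d$ elsewhere, so that $f(x_b)=b$. With probability at
least $1/2$, $\omega$ is not late and no cell creeps. We claim that $x_b$ then agrees with $y_i$ outside
$J_i$. The two agree on $G_i$, because $\chi_b$ is consistent with $\rho_r$, and they are both $0$ outside
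$G_d\cup X$. A cell of $G_d\setminus G_i$ is due at some $j>i$, so it lies in $J_i$. A cell of
$X\setminus G_d$ is never due, since otherwise $\omega$ would be late. As it does not creep, it jumps at
$d$ and lies in $J_i$.

By Lemma~\ref{lem:hybrid}, the final states on $x_0$ and $x_1$ are then both within $2\sqrt{dW}$ of the
final state of our run. So $4\sqrt{dW}\ge1/3$, that is, $W\ge1/(144d)$. This gives $\E W\ge1/(288d)$,
contradicting~\eqref{eq:W}.
\end{proof}

\subsection{A schedule that climbs few ladders}

\begin{lemma}\label{lem:avoid}
For $1\le\ell\le d/2$, some random schedule climbs each ladder with $\ell$ rungs with probability at most
$r\,2^{-\Psi/1100}$.
\end{lemma}

\begin{proof}
In each of two cases we construct a random set $T$ of at least $d$ points. Its first $d$ points form the
schedule.

\emph{Case $\lambda\le100\eta$.} Consider the dyadic blocks $[i2^j,(i+1)2^j)\subseteq[r]$ with
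$2^j\le2r/\ell$. The number $s$ of such exponents $j\ge0$ is at most $\lambda+\eta+2\le103\eta$. Put
$\delta=\lambda/(5s)$ and mark each block independently with probability $1-2^{-\delta}$. Delete from
$[r]$ each marked block, together with the two blocks of the same length on either side of it. Let $T$ be
what remains. Each point survives with probability at least $2^{-5s\delta}=d/r$. Thus $\E|T|\ge d$, and so
$\Pr[|T|\ge d]\ge1/r$.

At least $\ell/2$ rungs of a ladder have length at most $2r/\ell$. In each of them choose a longest dyadic
block. The rung cannot contain three consecutive blocks of that length, so it is deleted entirely if the
chosen block is marked. The chosen blocks are distinct. Hence $T$ climbs the ladder with probability at
most $2^{-\delta\ell/2}\le2^{-\Psi/1030}$. Conditioning on $|T|\ge d$ loses a factor of at most $r$.

\emph{Case $\lambda>100\eta$.} Since $\Psi\le\ell\log r$, the claim is trivial for $\ell<16$. Otherwise put
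\[
H=\lceil\eta\rceil+3\le5\eta,\qquad n=\lceil d/2^H\rceil\le\ell/4,\qquad
b=\lfloor2^{(\lambda-1)/H}\rfloor .
\]
Then $d\le n2^H\le2d$, so $n(2b)^H\le r$. Also $\log(b/16)\ge(\lambda-1)/(5\eta)-5\ge\lambda/(7\eta)$.

Take $n$ disjoint intervals of length $(2b)^H$ as the roots of a binary forest. To form the children of a
node of length greater than $1$, cut each half of it into $b$ equal parts and choose one part of each half
uniformly. Let $T$ be the set of the $n2^H$ leaves.

Call the $\ell-1$ numbers $\max I_k+\frac12$, $k<\ell$, \emph{separators}, and regard nodes as real
intervals. Call a child a \emph{success} if it contains the first or the second separator in its half.
This has probability at most $2/b$, given the parent.

Suppose that $T$ climbs the ladder. Then the separators lie in distinct gaps between consecutive points of
$T$. At most $n-1$ gaps lie between roots. Each other gap is contained in the lowest common ancestor of
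its ends, and distinct gaps have distinct such ancestors. So at least $\ell-2n\ge\ell/2$ non-root nodes
contain a separator. Each of them is a success: the part of its half to its left contains no point of
$T$, and hence at most one separator.

Now reveal, one at a time, the children of the roots and of the successes found so far. This finds every
node that contains a separator. With $s=\lceil\ell/2\rceil$, the first $s$ successes occur among the first
$2(n+s)\le3s$ reveals. The probability of this is at most
$\binom{3s}{s}(2/b)^s\le(16/b)^s\le2^{-\Psi/14}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $\ell=\lceil A\kappa\rceil$ for a large absolute constant $A$. If $\ell\le d/2$,
Lemmas~\ref{lem:arith}(a) and~\ref{lem:avoid} give a random schedule that climbs each ladder with $\ell$
rungs with probability at most $q^{1-A/2200}\le1/(8C)$. If $\ell>d/2$, use $d+1\le2\ell$ rungs instead;
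no schedule climbs such a ladder. In both cases Proposition~\ref{prop:upper} gives
$\D_r(f)\le q^{O(\kappa)}$, because $r,C,K\le q^{O(1)}$ and $\kappa\ge1/2$.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{proposition}[Separation]\label{prop:lower}
Let $\ell=2n+2$ with $n\ge1$. Let $\mathcal L$ be a family of $M$ ladders with $\ell$ rungs such that every
schedule climbs one of them. For an integer $\alpha\ge1$ put $m=2^{\alpha n}$. There are total Boolean
functions $F$ and $G$ with
\[
\Q_d(F),\ \R_d(G)\le(rM2^\alpha)^{O(1)},\qquad\R_r(F)\ge\frac{\sqrt m}{4r},\qquad\D_r(G)\ge\frac m{2r}.
\]
\end{proposition}

\subsection{Why a cheat sheet is not enough}

A cheat sheet~\cite{ABK,CGV} makes a promise problem total by certifying the promise. The certificate must
be small, so the construction cannot certify that an exponentially large array has a hidden shift. If only
a few entries of the array are checked, the input can satisfy just those, and the shift stays invisible.

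We therefore let the pointers select the checked equations in $n$ stages, each keeping a $2^{-\alpha}$
fraction of those that remain. If all checks pass, the fraction of violated equations falls to $0$. Either
it is noticeably below $1/2$ from the start, and Fourier sampling finds the shift, or it falls noticeably
at some stage, and sampling finds the pointers that define this stage. In both cases the algorithm learns
pointers before reading them.

\subsection{The functions}

Let $A=\mathbb F_2^\alpha$ and identify $[m]$ with $A^n$. Let $\Sigma$ be the set of non-empty sequences over
$[m]$ of length at most $r$. Let $Z$ be a set of size $\lceil2\ell^2\ln(2|\Sigma|)\rceil$. A map
$h:\Sigma\times Z\to A$ will be fixed in Lemma~\ref{lem:hash}. We write $b_1$ for the first bit of $b\in A$.

The input of $F$ has two parts.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item An instance of pointer chasing as in~\cite{Source}, written in binary. It has $r+1$ tables
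$x(j,\cdot):[m]\to[m]$, $0\le j\le r$, and defines pointers $a_0=0$ and $a_{j+1}=x(j,a_j)$.
\item For each $I\in\mathcal L$, two arrays $Y_I,Y'_I:Z\times A^n\to\mathbb F_2$.
\end{itemize}
For a ladder $I$, put $\tau_{-1}=0$ and $\tau_j=1+\max I_{2j+2}$ for $0\le j\le n$. Each interval
$[\tau_{j-1},\tau_j)$ contains two rungs, and $\tau_n\le r$. Cut the pointers into segments
$\sigma_j=(a_{\tau_{j-1}+1},\dots,a_{\tau_j})$. For $(z,w)\in Z\times A^n$, \emph{equation $(z,w)$ of $I$} is
\[
Y_I(z,w+a_{\tau_0})+Y'_I(z,w)=h(\sigma_0,z)_1 .
\]
It is \emph{checked} if $w=(h(\sigma_1,z),\dots,h(\sigma_n,z))$. So each ladder has $|Z|$ checked equations.

\begin{definition}
$F=1$ if and only if $a_{r+1}\ne0$ and all checked equations of all ladders in $\mathcal L$ hold. The
function $G$ is obtained from $F$ by fixing every $Y'_I$ to zero.
\end{definition}

\subsection{The algorithms}

A \emph{score} is a function $g:\Sigma\times Z\times A\to[0,1]$. For $\sigma\in\Sigma$ put
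\[
\drop_g(\sigma)=\E_{z,b}\,g(\sigma,z,b)-\E_z\,g(\sigma,z,h(\sigma,z)),
\]
with $z$ and $b$ uniform. An input and a ladder $I$ define scores $g_0,\dots,g_n$.
\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item $g_0(\sigma,z,b)=\Pr_w[Y_I(z,w+\Delta)+Y'_I(z,w)\ne b_1]$, where $\Delta$ is the last term of
$\sigma$.
\item For $j\ge1$, $g_j(\sigma,z,b)$ is the fraction of violated equations among those $(z,w)$ with
$w_j=b$ and $w_i=h(\sigma_i,z)$ for $1\le i<j$. It does not depend on $\sigma$.
\end{itemize}
Let $e_j$ be the fraction of violated equations among those with $w_i=h(\sigma_i,z)$ for $1\le i\le j$, and
put $e_{-1}=1/2$. Then $\drop_{g_j}(\sigma_j)=e_{j-1}-e_j$. If the checks pass, then $e_n=0$, and so
\begin{equation}\label{eq:drop}
\drop_{g_j}(\sigma_j)\ge\frac1{2(n+1)}=\frac1\ell\qquad\text{for some }0\le j\le n .
\end{equation}

\paragraph{Estimating a score} Given $a_1,\dots,a_{\tau_{j-1}}$, one round suffices to estimate $g_j$. Put
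$\nu=\lceil8\ell^2\ln(6dM\ell m|Z||A|)\rceil$. For $j\ge1$, sample $\nu$ equations for each pair $(z,b)$.
For $G$, the score $g_0$ does not depend on $\sigma$ and is estimated in the same way.

For $F$ and $j=0$ we use Fourier sampling, as in Simon's algorithm~\cite{Simon}. One query prepares
\[
\frac1{\sqrt{2m}}\sum_w\Bigl((-1)^{Y_I(z,w)}|0,w\rangle+(-1)^{Y'_I(z,w)}|1,w\rangle\Bigr).
\]
Measuring in the Hadamard basis gives $(c,\xi)\in\mathbb F_2\times\mathbb F_2^{\alpha n}$ with
\[
\E(-1)^{c+\xi\cdot\Delta}=\E_w(-1)^{Y_I(z,w+\Delta)+Y'_I(z,w)}\qquad\text{for every }\Delta .
\]
So $g_0(\sigma,z,b)=\Pr[c+\xi\cdot\Delta\ne b_1]$. We estimate this from $\nu$ samples for each $z$.

In every case at most $m|Z||A|$ different numbers are estimated. By Hoeffding's inequality, the estimate
$\hat g_j$ is within $1/(4\ell)$ of $g_j$ everywhere, except with probability $1/(3dM\ell)$. Each estimate
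is either a table of $|Z||A|$ multiples of $1/\nu$, or is determined by $\nu|Z|(1+\alpha n)$ measured bits.
All estimates therefore lie in a set $\mathcal G$ of at most $2^B$ scores, where
$B=\nu|Z|(|A|+\alpha n+1)$. This set does not depend on $h$.

\begin{lemma}[Short lists]\label{lem:hash}
There is a map $h$ such that, for every $g\in\mathcal G$, at most $B$ sequences $\sigma$ have
$\drop_g(\sigma)\ge1/(2\ell)$.
\end{lemma}

\begin{proof}
Choose $h$ uniformly and fix $g$. The events $\drop_g(\sigma)\ge1/(2\ell)$ are independent for distinct
$\sigma$. By Hoeffding's inequality each has probability at most
$\exp(-|Z|/(2\ell^2))\le1/(2|\Sigma|)$. So more than $B$ of them occur with probability at most
$2^{-B-1}$. A union bound over $\mathcal G$ completes the proof.
\end{proof}

The algorithm keeps a list of guesses $(\pi_1,\dots,\pi_t)$, $t\le r$, for a prefix of $(a_1,\dots,a_r)$. At
the start the list contains only the empty guess. In each round it does the following for all guesses in
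parallel, where $t$ is the length of the guess.
\begin{enumerate}[leftmargin=1.6em,itemsep=1pt]
\item Read the table entries $(0,0),(1,\pi_1),\dots,(t,\pi_t)$.
\item For every $I$ and $j$ with $\tau_{j-1}\le t$, estimate $g_j$ as if the guess were correct.
\item If $t=r$, read the equations that would be checked if the guess were correct.
\end{enumerate}
Step~1 shows which guesses are correct. Let $t$ be the length of the longest correct one. If $t=r$, the
algorithm knows the value of the function and outputs it. Otherwise it discards the old list and keeps
only the estimates made for this guess. The new list consists of $(a_1,\dots,a_{t+1})$ and, for every $I$
and $j$ with $\tau_{j-1}\le t$, all concatenations
\[
(a_1,\dots,a_{\tau_{j-1}})\,\sigma\qquad\text{with }|\sigma|=\tau_j-\tau_{j-1}\text{ and }
\drop_{\hat g_j}(\sigma)\ge1/(2\ell).
\]
If there has been no output after $d$ rounds, the algorithm outputs $0$.

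\begin{lemma}\label{lem:alg}
The algorithm has width $(rM2^\alpha)^{O(1)}$ and errs with probability at most $1/3$. For $G$ it is
classical.
\end{lemma}

\begin{proof}
The list has at most $1+M\ell B$ members. Each costs at most $(r+1)\alpha n+2M\ell\nu|Z||A|+2M|Z|$ queries
per round. Since $n\le\ell\le r$, $d\le r$ and $\log m=\alpha n$, all these numbers are polynomial in
$rM2^\alpha$.

The algorithm never errs on an input of value $0$, so let the value be $1$. The longest correct guess of a
round is determined before that round's samples are drawn. Hence all the estimates that are kept are
within $1/(4\ell)$, except with probability $1/3$.

Suppose that they are, and that no output is produced during the $d$ rounds. The lengths
$t_1<\dots<t_d<r$ of the longest correct guesses form a schedule, which climbs some $I\in\mathcal L$. Take
$j$ as in~\eqref{eq:drop} for this ladder. The interval $[\tau_{j-1},\tau_j)$ contains two rungs, so it
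contains $t_i$ and $t_{i+1}$ for some $i$. In round $i$ the algorithm estimates $g_j$, and
\[
\drop_{\hat g_j}(\sigma_j)\ge\frac1\ell-\frac2{4\ell}=\frac1{2\ell}.
\]
So $(a_1,\dots,a_{\tau_j})$ enters the list and $t_{i+1}\ge\tau_j$, a contradiction.
\end{proof}

\subsection{The classical lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The upper bounds are Lemma~\ref{lem:alg}. For the lower bounds, consider a deterministic algorithm with
$r$ rounds and at most $L$ queries in total. We allow one query to return a whole table entry. Choose
$a_1,\dots,a_r\in[m]$ and $a_{r+1}\in\{0,1\}$ uniformly and independently. Put $x(j,a_j)=a_{j+1}$ and set
all other table entries to $0$.

We use an \emph{ideal run}. In round $i$ of this run, tables $j<i$ are answered truthfully and tables
$j\ge i$ are answered with $0$. The arrays are answered as described below, and the answers for a ladder
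$I$ will use $\sigma_0$ only after round $\tau_0$ and no later pointer. By induction, the queries of round
$i$ do not depend on $a_i,a_{i+1},\dots$, and the output does not depend on $a_{r+1}$. A \emph{lucky hit}
is a query to $(j,a_j)$ in a round $i\le j$. The ideal run contains one with probability at most $L/m$.

\emph{The function $F$.} Choose the arrays uniformly among those that satisfy all equations, checked or
not. Then $F=a_{r+1}$. The equations of $I$ match the cells of $Y_I$ with those of $Y'_I$. In the real run,
the first cell read from a matched pair is a fresh random bit, and the second is determined by the
equation.

The ideal run does the same, except that every new cell of $Y_I$ or $Y'_I$ read in rounds
$1,\dots,\tau_0$ gets a fresh bit. With the same fresh bits, the two runs coincide unless there is a lucky
hit, or both cells of some matched pair of some $I$ are read by round $\tau_0$. In the ideal run the
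queries up to round $\tau_0$ are independent of the shift $a_{\tau_0}$. So any two of them are matched with
probability at most $1/m$, and the second event has probability at most $L^2/m$ over all ladders.

The algorithm is thus correct with probability at most $1/2+2L^2/m$. By averaging over its coins, a
randomised algorithm needs $L\ge\sqrt{m/12}\ge\sqrt m/4$. Since $L$ is at most $r$ times the width, the
bound on $\R_r(F)$ follows.

\emph{The function $G$.} In the ideal run, a cell of $Y_I$ first read by round $\tau_0$ gets the value $0$,
and a cell first read later gets the value required by its equation. A cell $(z,w')$ occurs in a checked
equation only if
\[
w'=a_{\tau_0}+(h(\sigma_1,z),\dots,h(\sigma_n,z)).
\]
Neither the queries up to round $\tau_0$ nor $\sigma_1,\dots,\sigma_n$ depend on $a_{\tau_0}$. So each such
early query lies in a checked equation with probability $1/m$.

If $L<m/2$, some choice of $a_1,\dots,a_r$ produces neither a lucky hit nor an early query in a checked
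equation. Give every unread array cell the value required by its equation. All checks then pass. The two
inputs with $a_{r+1}=0$ and $a_{r+1}=1$ are consistent with all the answers, and $G$ differs on them. Hence
$\D_r(G)\ge m/(2r)$.
\end{proof}

\subsection{Few ladders for all schedules}

\begin{lemma}\label{lem:cover}
For $1\le\ell\le d/256$ there is a family of $r^{O(1)}2^{O(\Psi)}$ ladders with $\ell$ rungs such that every
schedule climbs one of them.
\end{lemma}

\begin{proof}
Given a schedule $T$, we find a ladder that it climbs and that has a description of $O(\log r+\Psi)$ bits.
Consider the binary tree of dyadic subintervals of $[0,1)$, down to depth $J=\lfloor\log r\rfloor$. A node
is \emph{occupied} if it meets $[t/r,(t+1)/r)$ for some $t\in T$. Let $n_j$ be the number of occupied nodes
at depth $j$. Then $n_J\ge2^Jd/r\ge d/2$. The numbers $\delta_j=\log(2n_j/n_{j+1})$, $j<J$, are
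non-negative, and their sum is at most $\lambda$.

An occupied node is \emph{unary} if exactly one of its children is occupied. There are
$2n_j-n_{j+1}\le2n_j\delta_j$ unary nodes at depth $j$. Let $U_j$ count the unary nodes at depths less
than $j$.

\emph{A depth with few unary nodes above it.} Put $N_i=2^{i+3}\ell\le d/2$ for
$0\le i\le\lfloor\eta\rfloor-4$. As $\eta\ge8$, there are at least $\eta/2$ such indices. Let $j(i)$ be the
least depth with $n_j\ge N_i$. Then
\[
\sum_i\frac{U_{j(i)}}{N_i}\le\sum_{j<J}2n_j\delta_j\sum_{i:\,N_i>n_j}\frac1{N_i}\le4\lambda .
\]
So some depth $j$ has $n_j\ge8\ell$ and $U_j\le\delta n_j$, where $\delta=8\lambda/\eta+1/\ell$.

\emph{Full nodes.} Let $k\ge0$ be least with $2^k\delta>1/4$. If $k\ge1$ then $2^k\delta\le1/2$. In either
case $2^k\le\ell$, so $k\le j$. Put $n'=n_{j-k}$; then $n'\ge n_j/2^k\ge8\ell/2^k$. Call an occupied node at
depth $j-k$ \emph{full} if all its $2^k$ descendants at depth $j$ are occupied. At least $n'/2$ nodes are
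full. This is clear for $k=0$. For $k\ge1$, the subtree of a node that is not full contains a unary node at
a depth less than $j$, and $U_j\le\delta2^kn'\le n'/2$.

\emph{A short walk.} The occupied tree down to depth $j-k$ has at most $2n'+U_j\le9\delta2^kn'$ nodes. Its
depth-first tour therefore has at most $18\delta2^kn'$ steps. Put
$g=\lceil2\ell/2^k\rceil\le3\ell/2^k\le n'/2$. From left to right, form at least $n'/(4g)$ disjoint groups
of $g$ consecutive full nodes. One group is visited by a stretch of the tour with at most
$72\delta2^kg\le216\delta\ell$ steps.

This group has at least $2\ell$ descendants at depth $j$, all occupied. Keep the first, the third, and so
on, until $\ell$ have been kept. To a kept node assign the rung consisting of those $t$ for which
$[t/r,(t+1)/r)$ meets the node. Two kept nodes are separated by an interval of length at least $1/r$, so
the rungs are disjoint. Each rung meets $T$.

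The ladder is determined by $j$, $k$, the first node of the stretch, its steps, and one bit per visited
node that says whether the node is in the group. Since $\delta\ell=8\Psi+1$, this takes $O(\log r+\Psi)$
bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\gamma\le1/256$ be a small constant. If $\gamma\kappa<32$, take $F=G$ to be the parity of $q$ bits. It
has $\D_d\le q$ and $\R_r\ge q/r\ge\sqrt q$, which suffices for $c_1\le\gamma/64$.

Otherwise let $\ell=2n+2$ be the largest even integer not exceeding $\gamma\kappa$. Then $\ell\le d/256$,
and $\Psi\le2\gamma\log q$ by Lemma~\ref{lem:arith}(b). Lemma~\ref{lem:cover} gives a family of
$M\le q^{O(\gamma)}$ ladders. Apply Proposition~\ref{prop:lower} with $\alpha=\lceil\gamma\log q\rceil$. As
$q^\gamma\ge r\ge4$, the upper bounds are $q^{O(\gamma)}$, where the implied constant is absolute. So they
are at most $q$ once $\gamma$ is small enough. Since $n\ge\gamma\kappa/2-2$, both lower bounds are at least
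\[
\frac{\sqrt m}{4r}\ge q^{\gamma n/2-2\gamma}\ge q^{\gamma(\gamma\kappa/4-3)}\ge q^{\gamma^2\kappa/8}.
\]
\end{proof}

\section{Most inputs}\label{sec:avg}

In Section~\ref{sec:upper} unknown cells were set to $0$, and a quantum algorithm may notice where the true
values begin. On a random input we can resample them instead, which leaves the distribution unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Put $\theta=\varepsilon^2/(9^dq)$, and let $X$ be the set of cells that the decision tree reads on $x$. Put
$S_0=\emptyset$. Let $\F_t$ be generated by $S_t$ and the values of $x$ on it, and put
\[
S_{t+1}=S_t\cup\{v:\Pr[v\in X\mid\F_t]\ge\theta\}.
\]
In round $t$ the algorithm reads $S_t\setminus S_{t-1}$, which has at most $C/\theta$ cells. It outputs
$\hat p=\E[\tilde p\mid\F_d]$.

Obtain $z_t$ from $x$ by resampling the cells of $X\setminus S_t$ uniformly. Given $\F_t$ and the leaf
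reached by $x$, the cells of $x$ outside $S_t\cup X$ are uniform. So, given $\F_t$, the input $z_t$ is
uniform outside $S_t$ and independent of that leaf. In particular $z_t$ is a uniformly random input.

Let $\varphi_i(y)$ be the state before round $i$ on input $y$, and put
\[
\beta_i=\bigl(\E\|P_{X\setminus S_i}\varphi_i(x)\|^2\bigr)^{1/2}.
\]
Given $\F_{i-1}$, each cell lies in $X\setminus S_i$ with probability at most $\theta$, independently of
$z_{i-1}$. Hence $\E\|P_{X\setminus S_i}\varphi_i(z_{i-1})\|^2\le q\theta$. The inputs $x$ and $z_{i-1}$
agree outside $X\setminus S_j$ for every $j<i$. Lemma~\ref{lem:hybrid} and Minkowski's inequality give
\[
\beta_i\le\sqrt{q\theta}+2\sum_{j<i}\beta_j,\qquad\text{and so}\qquad\beta_i\le3^{i-1}\sqrt{q\theta}.
\]
By Lemma~\ref{lem:hybrid} again,
$\E|p(x)-p(z_d)|\le2\sum_{i\le d}\beta_i\le3^d\sqrt{q\theta}=\varepsilon$. Both inputs are uniform, so
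$\E|\tilde p(x)-\tilde p(z_d)|\le3\varepsilon$. Given $\F_d$, the value $\tilde p(z_d)$ is independent of
$\tilde p(x)$ and has mean $\hat p$. Jensen's inequality gives $\E|\tilde p-\hat p|\le3\varepsilon$, and
therefore $\E|p-\hat p|\le4\varepsilon$.

For the last sentence of the theorem we use the following result. Aaronson and Ambainis~\cite{AA} derived
it from their conjecture on influences, which Turturean~\cite{Turturean} has proved. For every quantum
algorithm making $T$ queries to a Boolean input, some decision tree of depth
$\poly(T,1/\varepsilon,1/\delta)$ approximates its acceptance probability within $\varepsilon$ on a
$1-\delta$ fraction of the inputs. With $T=dq$, and $\varepsilon/2$ for both error parameters, this gives
$C=\poly(dq/\varepsilon)$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Total functions} With no limit on rounds, deterministic query complexity is at most of the order
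of the fourth power of quantum query complexity~\cite{ABKRT}. At depth $1$, Montanaro~\cite{Montanaro}
showed that the two differ by at most a constant factor. Jeffery, Magniez and de~Wolf~\cite{JMW} related
the two depths polynomially when the common width is polynomially smaller than the block sensitivity.

The closest work is that of Carolan, Gilani and Vempati~\cite{CGV}. Using cheat sheets~\cite{ABK}, they
obtain an unbounded gap in depth at one particular width, and a polynomial gap in width at depth $2$. As
they observe, their gap in depth disappears when the classical width is raised to a power. To our
knowledge, no superpolynomial gap in width at equal depth has been published for a total function.

\paragraph{Rounds and pointer chasing} Canonne and Gur~\cite{CG} proved a round hierarchy for classical
testers and decision trees, and Girish, Sinha, Tal and Wu~\cite{GSTW} proved one for quantum algorithms.
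These results, like the exact formula of~\cite{Source}, show what an additional round is worth.
Theorem~\ref{thm:main} shows how many additional rounds are needed to do without randomness or quantum
queries.

\paragraph{Most inputs} Blanc, Docter, Strassle and Tan~\cite{BDST} simulate $d$-round, $T$-query quantum
algorithms on most inputs with $2^{O(d^2)}T^{O(d)}$ classical queries, for constant error.
Turturean~\cite{Turturean} obtains a polynomial bound at every depth. These bounds concern the total number
of queries. Theorem~\ref{thm:avg} takes any such simulation as a black box and restores the original depth.

\paragraph{Borrowed ideas} The hybrid argument is from~\cite{BBBV}, and the certificate bound follows
\cite{Nisan,BBCMW}. Reading all sufficiently likely cells in one round is a familiar attack in the random
oracle model; see Mahmoody, Moran and Vadhan~\cite{MMV}. Resampling the cells read by a decision tree is
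the device of O'Donnell, Saks, Schramm and Servedio~\cite{OSSS}. Lemma~\ref{lem:hash} is a standard
random-coding argument, and its use rests on the link between sampling and list decoding, as in
Trevisan~\cite{Trevisan}. Checking an array only along a codeword was suggested by the problem of Yamakawa
and Zhandry~\cite{YZ}. The staged checks and the reduction of both bounds to schedules and ladders are, as
far as we know, new.

\section{Directions}\label{sec:directions}

\begin{itemize}[leftmargin=1.4em,itemsep=2pt]
\item \emph{Random inputs at large depth.} Can $9^d$ in Theorem~\ref{thm:avg} be replaced by a polynomial,
perhaps with polynomially more rounds? For worst-case simulation, Corollary~\ref{cor:sep} says no.
\item \emph{Exact algorithms.} Our separating algorithms sample, and may fail. Does
Theorem~\ref{thm:main}(b) hold for exact quantum algorithms?
\item \emph{The remaining depths.} Polynomial width suffices once $r$ is of order $(dq)^4$~\cite{ABKRT},
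and for unbounded $d$ it does not suffice at $r=q^\gamma$. Where does the change occur?
\item \emph{Uniform constructions.} Can $h$ be made explicit, with lists that are computable in polynomial
time?
\end{itemize}

\end{document}
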